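# A Short Proof of the Exchange Ratio Formula for the Exchange Monte Carlo Method

Claude

*Autonomous unpublished manuscript*

***Abstract*— The efficiency of the exchange Monte Carlo method depends on how often neighboring sequences exchange their positions. Nagata and Watanabe expressed the low temperature limits of the average exchange ratio and of the symmetrized Kullback divergence through the largest pole of a zeta function. Their proof starts from an asymptotic formula for the state density. In this paper, we give a short proof of both results which does not need that formula. We assume only that the ground states form a null set and that the zeta function has the meromorphic continuation, with real negative poles, by which the largest pole is defined. One computation of a characteristic function shows that the rescaled energy converges to a gamma distribution, and both limits follow in closed form for any two fixed positive temperatures.**

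## I. INTRODUCTION

Markov Chain Monte Carlo (MCMC) methods converge slowly when the target distribution has high barriers or degenerate ground states. The exchange Monte Carlo (MC) method [5] reduces this difficulty by running sequences at several temperatures and letting them exchange positions. It belongs to the extended ensemble methods reviewed in [6].

To choose the temperatures, one has to know how often an exchange is accepted. This question was studied by Kofke [7] and by Predescu, Predescu and Ciobanu [11], who gave an exact incomplete beta formula for harmonic oscillators. Nagata and Watanabe [8] (see also [9]) treated energy functions with a degenerate Hessian. They found the low temperature limits of the average exchange ratio and of the symmetrized Kullback divergence.

Their proof has two layers. The first is the asymptotic form of the state density, which is quoted from [13][14] and is derived there by resolution of singularities. The second is the expansion of single and double integrals of that density.

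In this paper, we replace both layers. We prove directly from the pole of the zeta function that the rescaled energy has a gamma limit, and we deduce each theorem of [8] from this in a few lines. We keep the setting of [8], which is stated in Chapter IV. The tools are Fourier inversion, dominated convergence and Lévy's continuity theorem. No result on the state density or the free energy, and no Tauberian theorem, is quoted in the proof.

Chapters II and III recall the method and the two quantities used in its design. Chapter IV contains the theorems and their proofs. Chapter V compares the proof with earlier work, and Chapter VI concludes.

## II. EXCHANGE MONTE CARLO METHOD

Let $H(w)\ge 0$ be a measurable energy function on $R^d$, and let $\varphi(w)$ be a probability density. For real $n>0$ and $t>0$, put

$$p(w|t)=\frac{e^{-ntH(w)}\varphi(w)}{Z(nt)},\qquad Z(nt)=\int e^{-ntH(w)}\varphi(w)\,dw .$$

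As in [8], the parameter $t$ is called the temperature. The exchange MC method samples from a product of such distributions by alternating two steps.

1) Each sequence is updated by an ordinary MCMC method at its own temperature.
2) The positions $w_1,w_2$ at neighboring temperatures $t_1,t_2$ are exchanged with probability $u=\min(1,r)$.

Here, with $p_j(w)=p(w|t_j)$,

$$r=\frac{p_1(w_2)p_2(w_1)}{p_1(w_1)p_2(w_2)}=\exp\big(n(t_2-t_1)(H(w_2)-H(w_1))\big). \tag{1}$$

## III. DESIGN OF EXCHANGE MONTE CARLO METHOD

Widely spaced temperatures make exchanges rare, while closely spaced ones require many sequences. Two quantities are used to measure the spacing. Let $w_1$ and $w_2$ be independent with densities $p_1$ and $p_2$. The symmetrized Kullback divergence and the average exchange ratio are

$$I=\int (p_1-p_2)\log\frac{p_1}{p_2}\,dw=-E[\log r], \tag{2}$$

$$J=E[u]=\iint\min\{p_1(w_1)p_2(w_2),\ p_1(w_2)p_2(w_1)\}\,dw_1dw_2. \tag{3}$$

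A usual design makes one of them equal for all neighboring pairs. We fix $t_1=t>0$ and $t_2=t+\Delta t>0$, where $\Delta t$ may have either sign, and study both quantities as $n\to\infty$.

## IV. MAIN RESULT

The zeta function of $H$ and $\varphi$ is

$$\zeta(z)=\int H(w)^z\varphi(w)\,dw .$$

We work under the following conditions.

**(A1)** The set $\{H=0\}$ has probability zero under $\varphi$.

**(A2)** The integral $\zeta(z)$ converges for $\mathrm{Re}\,z>0$ and continues to a meromorphic function on the plane whose poles are real and negative. Its largest pole is $-\lambda$, of order $m$.

Condition (A2) is how $\lambda$ and $m$ are introduced in [8]. Condition (A1) is implicit there, since without it $J\to1$ for every $\Delta t$. Both hold, for example, if $H\not\equiv0$ is real analytic and $\varphi$ is smooth, compactly supported and positive at a zero of $H$ [1].

**Lemma 1:** Assume (A1) and (A2), fix $t>0$, and let $w$ have the density $p(w|t)$. For every continuous function $g$ on $[0,\infty)$ with $g(s)=O(1+s)$,

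$$\lim_{n\to\infty}E[g(ntH(w))]=\frac1{\Gamma(\lambda)}\int_0^\infty g(s)\,s^{\lambda-1}e^{-s}\,ds .$$

In particular, $ntH(w)$ converges in law to the gamma distribution of shape $\lambda$, and its mean converges to $\lambda$.

(proof) Replacing $n$ by $nt$, we may take $t=1$. We find the limit law of $Y=\log(nH(w))$ under an auxiliary density, for which it can be read from $\zeta$, and then reweight.

*Step 1: The integral $\zeta(z)$ converges for $\mathrm{Re}\,z>-\lambda$.* This is Landau's classical argument. The part of $\zeta$ over $\{H>1\}$ is entire. Hence the Taylor series at $z=1$ of the other part,

$$\sum_{j\ge0}\frac{(1-z)^j}{j!}\int_{H\le1}H\,(-\log H)^j\,\varphi\,dw,$$

converges for $-\lambda<z<1$. Its terms are nonnegative, so its sum is $\int_{H\le1}H^z\varphi\,dw$, which is therefore finite. By the identity theorem, the integral equals the continued function on $\mathrm{Re}\,z>-\lambda$.

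*Step 2: The auxiliary density.* Put $k(\xi)=(\max\{1-|\xi|,0\})^2$ and

$$\rho(y)=\frac1{2\pi}\int k(\xi)e^{i\xi y}\,d\xi=\frac{2(y-\sin y)}{\pi y^3}. \tag{4}$$

The function $\rho$ is continuous and lies between two positive multiples of $1/(1+y^2)$. By Fourier inversion, it is a probability density with characteristic function $k$. Let $\varepsilon=1/\log n$, and define a probability density by

$$q_n(w)\propto\rho(Y)\,H(w)^{\varepsilon-\lambda}\varphi(w).$$

We claim that, under $q_n$, the law of $Y$ converges to $\rho(y)dy$.

By (A2), $G(z)=z^m\zeta(z-\lambda)$ is holomorphic on a neighborhood of $\{\mathrm{Re}\,z\ge0\}$, and $G(0)\ne0$. Fix a real number $\eta$. Eq.(4), Fubini's theorem and the substitution $\xi=\varepsilon v$ give

$$\begin{aligned}
\Phi_n(\eta)&:=2\pi\varepsilon^{m-1}\int e^{i\eta Y}\rho(Y)H^{\varepsilon-\lambda}\varphi\,dw\\
&=\varepsilon^{m-1}\int k(\xi-\eta)\,n^{i\xi}\,\zeta(\varepsilon+i\xi-\lambda)\,d\xi
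=\int\frac{b(v)}{(1+iv)^m}\,e^{iv}dv,
\end{aligned}$$

where $b(v)=k(\varepsilon v-\eta)\,G(\varepsilon+i\varepsilon v)$. This Lipschitz function vanishes for $|\varepsilon v|\ge1+|\eta|$, so $G$ is evaluated only on a fixed compact set. Hence $b=O(1)$ and $b'=O(\varepsilon)$ uniformly in $v$. Integration by parts gives

$$\Phi_n(\eta)=\int\frac{m\,b(v)+i(1+iv)\,b'(v)}{(1+iv)^{m+1}}\,e^{iv}dv .$$

The numerator is uniformly bounded, because $v=O(1/\varepsilon)$ on its support, and it tends to $mG(0)k(\eta)$ almost everywhere. Since $m+1\ge2$, dominated convergence yields

$$\Phi_n(\eta)\to mG(0)k(\eta)\int\frac{e^{iv}\,dv}{(1+iv)^{m+1}} .$$

The last integral equals $2\pi/(e\,m!)\neq0$, by the residue at $v=i$. Therefore $E_{q_n}[e^{i\eta Y}]=\Phi_n(\eta)/\Phi_n(0)\to k(\eta)$, and Lévy's continuity theorem proves the claim.

*Step 3: Reweighting.* We have $p(w|1)\propto W_\varepsilon(Y)\,q_n(w)$, where

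$$W_\varepsilon(y)=\frac{\exp((\lambda-\varepsilon)y-e^y)}{\rho(y)} .$$

The function $g(e^y)W_\varepsilon(y)$ is continuous in $(\varepsilon,y)$. Since $1/\rho(y)=O(1+y^2)$, it tends to zero as $|y|\to\infty$, uniformly for $0\le\varepsilon\le\lambda/2$. As $\varepsilon\to0$, it thus converges uniformly to the bounded continuous function $g(e^y)W_0(y)$. By Step 2,

$$E[g(nH)]=\frac{E_{q_n}[g(e^Y)W_\varepsilon(Y)]}{E_{q_n}[W_\varepsilon(Y)]}\to\frac{\int g(e^y)\exp(\lambda y-e^y)\,dy}{\int\exp(\lambda y-e^y)\,dy}.$$

The substitution $s=e^y$ gives the lemma. (Q.E.D)

We now prove the two theorems of [8]. The $O$ terms refer to $\Delta t/t\to0$, and their constants depend only on $\lambda$.

**Theorem 1:** Under (A1) and (A2), for fixed $t>0$ and $t+\Delta t>0$,

$$\lim_{n\to\infty}I=\frac{\lambda\,(\Delta t)^2}{t(t+\Delta t)}=\lambda\left(\frac{\Delta t}t\right)^2\left(1-\frac{\Delta t}t+O\left(\left(\frac{\Delta t}t\right)^2\right)\right).$$

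(proof) By Eq.(1), Eq.(2) and Lemma 1,

$$I=\Delta t\,\big(E[nH(w_1)]-E[nH(w_2)]\big)\to\Delta t\left(\frac\lambda t-\frac\lambda{t+\Delta t}\right).\qquad\text{(Q.E.D)}$$

For the average exchange ratio, we put

$$\delta=\frac{|t_2-t_1|}{t_1+t_2},\qquad A(\lambda)=\frac1{B(\frac12,\lambda)}=\frac{\Gamma(\lambda+\frac12)}{\sqrt\pi\,\Gamma(\lambda)},$$

where $B(\frac12,\lambda)=\int_{-1}^1(1-x^2)^{\lambda-1}dx$ is Euler's beta integral.

**Theorem 2:** Under (A1) and (A2), for fixed $t>0$ and $t+\Delta t>0$,

$$\begin{aligned}
\lim_{n\to\infty}J&=1-A(\lambda)\int_{-\delta}^{\delta}(1-x^2)^{\lambda-1}dx\\
&=1-\frac{|\Delta t|}t\,\frac{\Gamma(\lambda+\frac12)}{\sqrt\pi\,\Gamma(\lambda)}+O\left(\left(\frac{\Delta t}t\right)^2\right).
\end{aligned}$$

(proof) Both $J$ and $\delta$ are symmetric in $t_1$ and $t_2$, so for the first equality we may assume $t_1\le t_2$. By Eq.(1), the minimum in Eq.(3) is its first entry if $H(w_1)\le H(w_2)$, and its second entry otherwise. Interchanging $w_1$ and $w_2$ in the latter region gives

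$$\begin{aligned}
J&=P\big(H(w_1)\le H(w_2)\big)+P\big(H(w_1)<H(w_2)\big)\\
&=P(T_n\ge\delta)+P(T_n>\delta),
\end{aligned}$$

where $X_j=nt_jH(w_j)$ and $T_n=(X_2-X_1)/(X_2+X_1)$.

By Lemma 1 and independence, the limit law of $(X_1,X_2)$ is proportional to $(x_1x_2)^{\lambda-1}e^{-x_1-x_2}dx_1dx_2$. With $x_1=s(1-x)$ and $x_2=s(1+x)$, this measure factors as

$$2s^{2\lambda-1}e^{-2s}ds\cdot(1-x^2)^{\lambda-1}dx .$$

Hence $T_n$ converges in law to a variable $T$ with the even density $A(\lambda)(1-x^2)^{\lambda-1}$ on $(-1,1)$, and

$$J\to2P(T>\delta)=1-P(|T|\le\delta).$$

This is the first equality. The second follows because the integral is $2\delta+O(\delta^3)$ and $2\delta=|\Delta t|/t+O((\Delta t/t)^2)$. (Q.E.D)

The limit in Theorem 1 equals $4\lambda\delta^2/(1-\delta^2)$. If its value is $a$, then $\delta=\sqrt{a/(a+4\lambda)}$, and the limit of $J$ is $1-A(\lambda)\sqrt{a/\lambda}+O(a^{3/2})$ for small $a$. This recovers the relation between the two criteria found in [8].

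## V. DISCUSSION

Under (A1) and (A2), the proof explains three features of the low temperature limit.

1) The energy has the scale $1/(nt)$ and a fixed limiting shape. Both limits therefore depend on the temperatures only through $t_2/t_1$, and a geometric progression makes both constant.
2) The rejection probability is the probability that $T$ falls in $[-\delta,\delta]$, so it is of first order in $|\Delta t|$.
3) The coefficient $A(\lambda)$ is the density of $T$ at zero.

We add two comments, on what has been simplified and on the sources of the ideas.

Firstly, we compare the proof with that of [8]. The starting point there is the quoted formula $V(s)\cong cs^{\lambda-1}(-\log s)^{m-1}$ for the state density, which gives $Z(n)\sim c\,\Gamma(\lambda)n^{-\lambda}(\log n)^{m-1}$. If this input is granted, Lemma 1 reduces to the one-line convergence of moment generating functions

$$E[e^{-\theta ntH}]=\frac{Z((1+\theta)nt)}{Z(nt)}\to(1+\theta)^{-\lambda}\qquad(\theta>-1).$$

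Thus this line and the short proofs of Theorems 1 and 2 replace the calculations of [8]. No double integral with logarithmic factors has to be expanded. The two auxiliary integrals over $[0,1]$, the duplication formula for $\Gamma$ and the separate case $\Delta t<0$ also disappear.

The three steps of Lemma 1 replace the quoted input itself. That input is derived in [13][14] from the local form of $H$ after resolution of singularities. Resolution remains the standard way to verify (A2) for analytic $H$, and so to define $\lambda$, but our proof does not return to it. One could instead obtain the asymptotics of $Z$ by shifting a Mellin contour, which needs growth bounds for $\zeta$ on vertical lines. One could also quote Delange's Tauberian theorem [3], whose much longer proof, under a weaker boundary hypothesis, is presented in [10, Sections 5 and 6]. Here the compact support of $k$ makes growth bounds unnecessary, and the positivity of $\rho$ reduces the Tauberian step to a division by $\rho$.

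Secondly, we state what is borrowed. The theorems are due to Nagata and Watanabe [8][9], and no novelty is claimed for the closed forms. For $\lambda=d/2$, the first formula of Theorem 2 is equivalent to the harmonic oscillator formula [11, Eq.(15)]. The reduction of $J$ to the probability that two energies are ordered is used in [7] and [8]. Test functions with compactly supported Fourier transform come from the Wiener–Ikehara method and from local limit theory [12]. The rescaling in Step 2 follows the pattern of [4, Theorem 4], and working at distance $1/\log n$ from a pole is customary in analytic number theory. Weighting by one positive test function in order to apply Lévy's theorem is a device from Breiman's proof of the local limit theorem [2, Chapter 10]. The contribution of this paper is to combine these devices into a direct passage from the zeta function to the law of the energy.

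## VI. CONCLUSION

We gave a short, self-contained proof of the formulas of Nagata and Watanabe for the symmetrized Kullback divergence and the average exchange ratio. It uses only (A1) and (A2), and it treats all pole orders and all fixed pairs of positive temperatures at once. Both formulas are consequences of the gamma limit of the rescaled energy. We have not estimated the rate of convergence in $n$. A quantitative form of Lemma 1 would be useful for setting temperatures at finite $n$.
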